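\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\ICL}{\operatorname{ICL}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hz}{\widehat z}
\newcommand{\hQ}{\widehat Q}

\newtheorem{Rem}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Stochastic Block Models for converted multilevel networks: the effect of shared laboratories on the number of blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
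Relations between individuals are often observed together with relations between the organizations that employ them. One way to analyse such data is to copy each organizational link onto the corresponding pairs of individuals, to fit a multiplex stochastic block model, and to choose the number of blocks by the Integrated Completed Likelihood (ICL). For researchers and laboratories, this conversion is regarded as reasonable when few researchers share a laboratory. We ask how few, and prove that asymptotically the answer is none. With $Q^*$ true blocks and a bounded number $r$ of shared laboratories of bounded size, we identify the selected partition exactly: it has $4^rQ^*$ large blocks and a few tiny ones. Once $r$ exceeds a constant times $\log n$, the number of blocks selected for $n$ researchers is of exact order $\sqrt{n/\log n}$. We then determine which weightings of the researchers repair the criterion. Up to a vanishing window whose order we find, the weighted ICL is consistent if and only if no laboratory has total weight greater than one. In particular, inverse-size weights are consistent for arbitrary laboratory sizes.
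\end{abstract}

\section{Introduction}

Social actors seek advice from one another while their organizations exchange staff, equipment and funding. The two networks, together with the affiliations, form a multilevel network. The French cancer researchers and laboratories studied by \citet{Lazega2008} are a well-known example.

To cluster such data, one can turn the upper level into an additional relation between individuals, who are declared linked when their organizations are. \citet{Ziberna2014} calls this the conversion approach. \citet{BDLB} combine it with a stochastic block model (SBM) in which the layers of a dyad have an arbitrary joint law. They choose the number of blocks with the ICL criterion \citep{Biernacki2000,Daudin2008}, and justify the conversion by the fact that most laboratories contain a single researcher of the sample. \citet{Chabert2021}, who model the two levels without conversion, point out that conversion duplicates data, and restrict its scope to cases where the numbers of individuals and organizations are close. To our knowledge, how close they must be has not been investigated.

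Much is known about estimating the number of blocks when the dyads are independent given the blocks. Consistent criteria are given by \citet{Wang2017}, \citet{Hu2020} and \citet{Cerqueira2020}, and by \citet{Arts2025} for several layers. More recent work includes \citet{Cerqueira2026} and the preprint \citet{Sharp2026}. Duplicated links are outside this setting. For dependent edges, \citet{Saldana2017} observe in simulations that BIC overestimates the number of blocks. They enlarge the effective number of parameters and conjecture consistency under mixing conditions. \citet{Peixoto2022} shows that triadic closure can also produce spurious blocks.

In this paper, we prove that \emph{one} laboratory with two researchers makes ICL inconsistent, although only a fraction $O(1/n)$ of the dyads is then duplicated. We find the exact partition selected when a few laboratories are shared, and the exact order of the number of blocks when many are. No penalty of order $o(n)$ removes the problem. Weighting the researchers does remove it, and we characterize the weights that succeed. The proof represents the weighted likelihood as an average over sub-networks with at most one researcher per laboratory. This device comes from within-cluster resampling for regression with clustered data \citep{Hoffman2001,Williamson2003}. Here it is used to control a maximum over all partitions, with no bound on the number of blocks.

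Section \ref{sec:model} sets up the model and the criterion. The results are presented in Section \ref{sec:results}, and their scope is discussed in Section \ref{sec:discussion}. The formal statements and the proofs are in Appendices \ref{app:tools} to \ref{app:many}.

\section{Multiplex stochastic block model after conversion}\label{sec:model}

\subsection{Stochastic block model for researchers and laboratories}

There are $n$ researchers and $m$ laboratories, and researcher $i$ works in laboratory $a(i)$. We identify a laboratory $a$ with the set of its $s_a\geq1$ members and call it \emph{shared} if $s_a\geq 2$. The number of shared laboratories is $r$. Let $L$ be the directed binary network of the laboratories. For each dyad in $D=\{(i,j):a(i)\neq a(j)\}$ we observe $X_{ij}\in\{0,1\}^K$, whose first layer is the converted link $X^1_{ij}=L_{a(i)a(j)}$.

Let $\theta^*=(\alpha^*,\pi^*)$ be the parameter of a multiplex SBM with $Q^*$ blocks. Thus $\alpha^*$ is a law on $\{1,\dots,Q^*\}$ and each $\pi^*_{ql}$ is a law on $\{0,1\}^K$. Put $p_{ql}=\sum_{w:w_1=1}\pi^*_{ql}(w)$. The data are generated in three steps.
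\begin{enumerate}
\item The label vectors $(Z_i)_{i\in a}$ are independent across laboratories, and each $Z_i$ has law $\alpha^*$. The labels of two colleagues index equal rows and equal columns of $p$.
\item Given $Z$, the $L_{ab}$, $a\neq b$, are independent Bernoulli variables with means $p_{Z_iZ_j}$, where $i\in a$ and $j\in b$.
\item Given $(Z,L)$, the $X_{ij}$, $(i,j)\in D$, are independent with laws $\pi^*_{Z_iZ_j}(\,\cdot\mid w_1=L_{a(i)a(j)})$.
\end{enumerate}
Any set of researchers from distinct laboratories therefore follows exactly the model of \citet{BDLB}. Colleagues may be forced to have the same label. One may also take $Z_i$ to be a pair formed by a block of laboratories and a block of researchers, as in the multilevel model of \citet{Chabert2021}.

The affiliations are deterministic and may change with $n$, while $K$ and $\theta^*$ are fixed. Two assumptions are in force throughout.

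\smallskip
\noindent\emph{Assumption $\mathcal A_1$}: if $\pi^*_{ql}=\pi^*_{q'l}$ and $\pi^*_{lq}=\pi^*_{lq'}$ for all $l$, then $q=q'$.

\noindent\emph{Assumption $\mathcal A_2$}: all the $\alpha^*_q$ and $\pi^*_{ql}(w)$ are at least $\zeta>0$.

\subsection{Weighted likelihood and model selection}

Give researcher $i$ a deterministic weight $u_i>0$, and set
\[
U_a=\sum_{i\in a}u_i,\qquad U=\max_aU_a,\qquad N=\sum_iu_i .
\]
For a partition $z$ of the researchers into $|z|$ blocks, define
\[
\ell_u(z;\theta)=\sum_{(i,j)\in D}u_iu_j\log\pi_{z_iz_j}(X_{ij})+\sum_iu_i\log\alpha_{z_i},
\qquad \Phi_u(z)=\max_\theta\ell_u(z;\theta).
\]
With $d=2^K-1$, the criterion is
\begin{equation}\label{eq:icl}
\ICL_u(z)=\Phi_u(z)-\pen_N(|z|),\quad
\pen_N(Q)=\tfrac12\bigl\{dQ^2\log(KN(N-1))+(Q-1)\log N\bigr\}.
\end{equation}
Let $\hz$ maximize \eqref{eq:icl} over all partitions, and let $\hQ=|\hz|$. Unit weights give the completed likelihood and the penalty of \citet{BDLB}.

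\begin{Rem}\label{rem:plugin}
For each $Q$, \citet{BDLB} evaluate the completed likelihood at the labels $\widetilde z_Q$ that are most probable under the fitted variational distribution. We call $\Phi(\widetilde z_Q)-\pen_n(Q)$ the \emph{plug-in} ICL, the variational bound being maximized globally. Theorem \ref{th:few} covers this version too.
\end{Rem}

\begin{Rem}\label{rem:within}
Dyads between colleagues are left out of $\ell_u$, since their first layer is a matter of convention. The results on overestimation, Theorems \ref{th:few}, \ref{th:weights}(ii) and \ref{th:many}, also hold if these dyads are included with arbitrary values. The proofs treat both conventions.
\end{Rem}

\section{Analysis of the shared laboratories}\label{sec:results}

\subsection{The blocks selected with unit weights}

A first-order calculation explains the mechanism. Suppose that $Q^*=1$ and that a single laboratory $a$ has two members. Put them in a block of their own, and sort the other researchers into four blocks according to their incoming and outgoing links with $a$. If $H$ is the entropy of one link, the new labels cost about $2nH$. In return, $2n$ laboratory links become deterministic. Each of them appears twice in the likelihood, which gains about $4nH$. The net gain is linear in $n$, while the penalty is logarithmic. For a laboratory with one member, the gain and the cost cancel.

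\paragraph{A few shared laboratories.}
Let $A$ be the set of members of shared laboratories. For $i\notin a$, put $\omega_i^a=(L_{a,a(i)},L_{a(i),a})\in\{0,1\}^2$. Define the partition $z^\circ$ by
\begin{equation}\label{eq:zcirc}
z_i^\circ=(Z_i,a(i))\quad\text{for }i\in A,\qquad
z_i^\circ=\bigl(Z_i,(\omega^a_i)_{a\text{ shared}}\bigr)\quad\text{for }i\notin A .
\end{equation}
Let $r'$ be the number of its blocks inside $A$, so that $r\leq r'\leq|A|$. If $|A|$ stays bounded, then with probability tending to one (Theorem \ref{th:few})
\[
\hz=z^\circ\qquad\text{and}\qquad \hQ=4^rQ^*+r' .
\]
For instance, a network with no block structure and one pair of colleagues is given exactly five blocks.

\paragraph{Many shared laboratories.}
The penalty eventually stops this exponential growth. If the laboratory sizes are bounded and $r\geq\zeta^{-1}\log n$, then with probability tending to one (Theorem \ref{th:many})
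\[
c\sqrt{n/\log n}\ \leq\ \hQ\ \leq\ C\sqrt{n/\log n}.
\]
Logarithmically many pairs of colleagues thus produce as many blocks, in order of magnitude, as a design in which every laboratory is shared. The partition $\hz$ still refines $Z$: the true blocks are fragmented but not mixed.

\subsection{The weights that restore consistency}

Let $N\to\infty$ and $U=o(N)$, with no restriction on the laboratory sizes. By Theorem \ref{th:weights}, there are constants $0<c_1<c_2$ such that
\begin{align*}
U\leq1+c_1\frac{\log N}{N}&\quad\Longrightarrow\quad\P(\hQ=Q^*)\to1,\\
U\geq1+c_2\frac{\log N}{N}&\quad\Longrightarrow\quad\P(\hQ\geq4Q^*)\to1 .
\end{align*}
This has three consequences.
\begin{itemize}
\item If $\max_as_a=o(n)$, the unweighted criterion is consistent if and only if $m=n$ for all large $n$.
\item The weights $u_i=1/s_{a(i)}$, for which $N=m$, give a consistent criterion whenever $m\to\infty$.
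\item For bounded sizes, a fixed common weight $1/\lambda$ gives a consistent criterion if and only if $\lambda\geq\max_as_a$ for all large $n$. The largest laboratory determines the correction, whatever the average size is.
\end{itemize}

\begin{Rem}
For unit weights and $r\geq1$, the proof that $\hQ\geq4Q^*$ applies to any nonnegative nondecreasing penalty that is $o(n)$ for each fixed $Q$. In particular, multiplying the number of parameters by a constant design effect does not restore consistency.
\end{Rem}

\section{Discussion}\label{sec:discussion}

The additional blocks are created by the conversion. Given the labels and the links of the shared laboratories, the converted network is an exact multiplex SBM with partition $z^\circ$. Conditioning on the links of any single node would give a similar representation. What differs is that a duplicated link contributes more to the likelihood than it costs to record in the labels. The condition $U\leq1$ removes this excess, and it can be met without discarding any researcher.

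Our results are asymptotic and do not show that the four blocks found by \citet{BDLB}, with $n=95$ and $m=76$, are artefacts. For $K=2$, $Q^*=1$ and link probability $1/2$, the first-order gain due to one pair of colleagues overtakes the penalty only at a few hundred researchers. Their block of two researchers is not such a pair either, since their Table 1(b) places the two laboratories in different regions. For larger datasets, \eqref{eq:zcirc} describes what to look for: tiny blocks of colleagues whose converted links to the other blocks have fitted probabilities $0$ or $1$.

Several questions remain. We treat fixed connection probabilities and global maximizers, and the plug-in ICL only when $|A|$ is bounded. When $r\to\infty$ with $r<\zeta^{-1}\log n$, we show that $\hQ\to\infty$ but do not determine its order. We also do not know whether $\hQ/\sqrt{n/\log n}$ converges when all the laboratories have the same size.

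\appendix

\section{Splitting and merging blocks}\label{app:tools}

\subsection{Notation and multinomial bounds}

The positive constants $c,C$ may change from line to line. They depend only on $K$, $\theta^*$ and the bounds assumed in each statement. We write w.h.p.\ for ``with probability tending to one'', and drop the index $u$ when the weights are clear.

A function on the researchers is identified with the partition it induces. We write $z\wedge y$ for the common refinement and $z_T$ for the restriction to a set $T$. A \emph{cell} of $z$ is the set of dyads going from one block to one block. The blocks of a reference partition such as $Z$ or $z^\circ$ are called \emph{classes}.

We have $\Phi=\cL-\cH$. Here $\cL(z)$ is the maximized dyad term, and $\cH(z)=\sum_qN_q\log(N/N_q)$, where $N_q$ is the weight of block $q$. Both increase under refinement. The quantity $\cH(z_T)$ is computed within $T$. By Gibbs' inequality, $\cH(z)\leq-\sum_iu_i\log\alpha_{z_i}$ whenever $\sum_q\alpha_q\leq1$.

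In each block of $z$, choose a value of $y$ of largest weight, called \emph{dominant}. The researchers of the block with another value are \emph{misplaced}, and $\mis(z;y)$ is their total weight. A value that is not dominant carries at most half the weight of its block. Also, $x\log(1+k/x)\leq k$. Hence
\begin{equation}\label{eq:mis}
\mis(z;y)\log2\ \leq\ \cH(z\wedge y)-\cH(z)\ \leq\ \mis(z;y)\log(en),
\end{equation}
where the upper bound is for unit weights.

The first lemma is a truncated form of the classical estimate of the sum of \citet{Shtarkov1987}.

\begin{lemma}\label{lem:multi}
Let $\widehat\pi$ be the empirical law of $t\geq1$ independent draws from a law $\pi$ on $M\leq2^K$ letters, and let $Y=t\KL(\widehat\pi\|\pi)$. Uniformly in $t$, $\pi$, $x\geq0$ and $0<\epsilon\leq1/2$,
\[
\E[e^Y\ind_{Y\leq x}]\leq C(1+x)^{(M-1)/2},\quad
\P(Y>x)\leq C(1+x)^{d/2}e^{-x},\quad
\E e^{(1-\epsilon)Y}\leq C\epsilon^{-d-1}.
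\]
Moreover, for unit weights and all $M,t\geq1$,
\begin{equation}\label{eq:shtarkov}
\sum_{z\in\{1,\dots,M\}^t}e^{-\cH(z)}\leq(Ct)^{(M-1)/2}.
\end{equation}
\end{lemma}

\begin{proof}
For a count vector $\nu$, put $b(\nu)=t!\prod_w(\nu_w/t)^{\nu_w}/\nu_w!$. Then $\P(\nu)e^{Y}=b(\nu)$ whenever $\P(\nu)>0$, and the sum in \eqref{eq:shtarkov} equals $\sum_\nu b(\nu)$. If $\nu_{w_0}$ is the largest count, Stirling's bounds give
\[
b(\nu)\leq e\sqrt t\prod_w(\nu_w\vee1)^{-1/2}\leq e\sqrt M\prod_{w\neq w_0}(\nu_w\vee1)^{-1/2}.
\]
The sum of $(j\vee1)^{-1/2}$ over the integers $j\geq0$ with $\sqrt j$ in an interval of length $\lambda$ is at most $2+2\lambda$. We sum over $w_0$ and over the other counts. Taking $\lambda=\sqrt t$ proves \eqref{eq:shtarkov}, the case $M=1$ being trivial. Since $Y\geq\sum_w(\sqrt{\nu_w}-\sqrt{t\pi_w})^2$, we may take $\lambda=2\sqrt x$ on $\{Y\leq x\}$, which proves the first bound. The other two follow by summing over the events $\{j\leq Y<j+1\}$.
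\end{proof}

\subsection{Splitting along the links of a laboratory}

Write $\mis_a(z)=\mis(z_{a^c};\omega^a)$. The next lemma holds for every dataset.

\begin{lemma}\label{lem:split}
For every laboratory with $U_a\geq1$,
\[
(U_a-1)\mis_a(\hz)\log2\leq\pen_N(5\hQ)+U_a\log(eN).
\]
\end{lemma}

\begin{proof}
Let $z=\hz$ and $h=\cH(z_{a^c}\wedge\omega^a)-\cH(z_{a^c})$. Cut each block into its intersection with $a$ and at most four other parts, according to $\omega^a$. The resulting partition $z'$ has at most $5\hQ$ blocks. By the chain rule for entropy, $\cH(z')-\cH(z)\leq h+U_a\log(eN/U_a)$.

Let $\pi$ be optimal for $z$, and let each cell of $z'$ inherit its law from $z$. On a cell between $a$ and $a^c$ the first layer is constant, and we condition the inherited law on that value. This increases the dyad term by
\[
\sum_{j\in a}u_j\sum_{i\notin a}u_i\log\frac1{\mu_{z_jz_i}(\omega_i^a)},
\]
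where $\mu_{lq}$ is the product of the first-layer marginals of $\pi_{lq}$ and $\pi_{ql}$. By Gibbs' inequality in each block, every inner sum is at least $h$. Hence $\Phi(z')-\Phi(z)\geq(U_a-1)h-U_a\log(eN)$. The optimality of $z$ and \eqref{eq:mis} conclude the proof.
\end{proof}

\subsection{Merging distinct classes}

Take unit weights and bounded laboratory sizes, and fix $\gamma,\eta>0$. Two classes $g,g'$ of a partition $y$ are \emph{separated} if there are a class $J$ of $y$ with $|J|\geq\gamma n$ and two laws $\rho,\rho'$ with $\|\rho-\rho'\|_1\geq\eta$ for which the following holds. The empirical law of $(X_{ij})_{j\in J}$ is within $\eta/8$ of $\rho$ for every $i\in g$, and within $\eta/8$ of $\rho'$ for every $i\in g'$. We also call them separated if this holds with $X_{ji}$ in place of $X_{ij}$.

\begin{lemma}\label{lem:merge}
For each block $I$ of $z$, let $k_I$ be the maximum of $\min(|I\cap g|,|I\cap g'|)$ over separated pairs, or $0$ if there is none. For large $n$,
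\[
\cL(z\wedge y)-\cL(z)\geq cn\sum_Ik_I .
\]
Consequently, with probability at least $1-e^{-cn}$, for all $N\in[n/2,2n]$ and all $z$ with $|z|\leq n^{2/3}$,
\begin{equation}\label{eq:merge}
\Phi(z)-\pen_N(|z|)\leq\Phi(z\wedge Z)-\pen_N(|z\wedge Z|)-cn\mis(z;Z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\rho_{ij}$ and $\rho_{ij}$ be the empirical laws of the cells of $z\wedge y$ and of $z$ that contain $(i,j)$. By Pinsker's inequality,
\[
\cL(z\wedge y)-\cL(z)=\sum_{(i,j)}\KL(\bar\rho_{ij}\|\rho_{ij})\geq\frac12\sum_{(i,j)}\|\bar\rho_{ij}-\rho_{ij}\|_1^2 .
\]
Take $I$ with $k_I>0$ and the corresponding $g,g',J$, say for outgoing dyads. The rectangles $(I\cap g)\times J$ and $(I\cap g')\times J$ are unions of cells of $z\wedge y$. The averages of $\bar\rho_{ij}$ over them are therefore their empirical laws, which are at least $3\eta/4$ apart. The two averages of $\rho_{ij}$ differ by $O(1/n)$, because $\rho_{ij}$ depends only on $j$ when $i\in I$, and each row omits a bounded number of dyads.

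On one of the two rectangles, the averages of $\bar\rho_{ij}$ and $\rho_{ij}$ are thus at least $\eta/4$ apart. By Jensen's inequality, that rectangle contributes at least $cnk_I$. Each dyad is used at most twice, once for each end. This proves the first claim.

Now take $y=Z$. Given $Z$, the entries of a row or column of $X$ are independent across laboratories. By $\mathcal A_1$ and Hoeffding's inequality, all pairs of classes are separated, for suitable $\gamma$ and $\eta$, with probability at least $1-e^{-cn}$. Put $k=\mis(z;Z)$. Then $\sum_Ik_I\geq k/Q^*$. Passing to $z\wedge Z$ increases $\cH$ by at most $k\log(en)$. It increases the penalty by at most $Ck|z|\log n$, since $|z\wedge Z|\leq\min(|z|+k,Q^*|z|)$. Both increases are $o(nk)$.
\end{proof}

For general weights and sizes we use a weaker statement. Its proof follows the confusion-matrix argument of \citet{Bickel2009}.

\begin{lemma}\label{lem:first}
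Let $N\to\infty$ and $U=o(N)$, and fix $Q$ and $\epsilon>0$. There is $c>0$ such that, w.h.p., every $z$ with $|z|\leq Q$ and $\mis(z;Z)\geq\epsilon N$ satisfies $\Phi_u(z)\leq\Phi_u(Z)-cN^2$.
\end{lemma}

\begin{proof}
Fix $w$. Put $\xi_{ij}=\ind_{X_{ij}=w}-\pi^*_{Z_iZ_j}(w)$ on $D$, and $\xi_{ij}=0$ elsewhere. Two applications of the Cauchy--Schwarz inequality give
\[
\max_{I,J}\Bigl|\sum_{i\in I,j\in J}\frac{u_iu_j}{N^2}\xi_{ij}\Bigr|^4
\leq\sum_{i,i',j,j'}\frac{u_iu_{i'}u_ju_{j'}}{N^4}\,\xi_{ij}\xi_{ij'}\xi_{i'j}\xi_{i'j'} .
\]
Terms involving four distinct laboratories are centred, so the right side has mean at most $6U/N$. The pairs outside $D$ have total weight at most $UN$.

Let $NB_{qg}$ be the weight of $\{i:z_i=q,Z_i=g\}$. Uniformly in $z$, the dyads of type $w$ in cell $(q,l)$ have weight
\begin{equation}\label{eq:lln}
N^2\sum_{g,g'}B_{qg}B_{lg'}\pi^*_{gg'}(w)+o_\P(N^2).
\end{equation}
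The column sums of $B$ have means $\alpha^*_g$ and variances at most $U/N$. Since $\cH=O(N)$ and $x\log x$ is uniformly continuous on $[0,1]$,
\[
N^{-2}\{\Phi_u(Z)-\Phi_u(z)\}=\Psi(B)+o_\P(1),\qquad
\Psi(B)=\sum_{q,l,g,g'}B_{qg}B_{lg'}\KL(\pi^*_{gg'}\|\bar\pi_{ql}).
\]
Here $\bar\pi_{ql}$ is the mixture of the $\pi^*_{gg'}$ with weights proportional to $B_{qg}B_{lg'}$. The function $\Psi$ is continuous and nonnegative. Suppose that $\Psi(B)=0$ and that all column sums are positive. Two classes present in the same block then have the same rows and columns in $\pi^*$, so they coincide by $\mathcal A_1$. Thus $\Psi$ is bounded away from zero on the compact set where the column sums are at least $\zeta/2$ and the misplaced mass is at least $\epsilon$.
\end{proof}

\section{The selected partition when few laboratories are shared}\label{app:few}

\begin{theorem}\label{th:few}
Take unit weights and assume that $|A|$ is bounded. Then w.h.p.\ $z^\circ$ is the unique maximizer of \eqref{eq:icl} and has $Q^\circ=4^rQ^*+r'$ blocks. Moreover, w.h.p.\ the plug-in ICL selects $Q^\circ$, and $\widetilde z_{Q^\circ}$ induces the partition $z^\circ$.
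\end{theorem}

We deduce the theorem from a bound on a sum over all partitions. Its case $A=\emptyset$, in which $z^\circ=Z$, is used again in Appendix \ref{app:weights}.

\begin{proposition}\label{prop:sum}
Under the same assumptions, there is $\kappa>0$ with the following property. For $N\in[n/2,2n]$, put
\[
W(z)=N^{\kappa|z|^2}\exp\{\Phi(z)-\pen_N(|z|)-\Phi(z^\circ)+\pen_N(Q^\circ)\},\qquad S=\sum_{z\neq z^\circ}W(z).
\]
For large $n$ there is an event $\cE$, on which $|z^\circ|=Q^\circ$, such that $\P(\cE^c)\leq n^{-4}$ and $\E[\ind_\cE S]\leq n^{-1/2}$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:sum}}

Let $V=A^c$. Condition on $Z$ and on all the $L_{ab}$ for which $a$ or $b$ is shared. The dyads outside $A\times A$ are then independent. Their law $\pi^\circ_{ij}$ is $\pi^*_{Z_iZ_j}$ on $V\times V$, and is that law conditioned on the known first layer otherwise. Let $\cL^\circ=\sum\log\pi^\circ_{ij}(X_{ij})$, summed over these dyads. Let $y$ be the partition that agrees with $z^\circ$ on $A$, agrees with $Z$ on $V$, and separates $A$ from $V$.

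\paragraph{Cell statistics.}
Let $I$ and $J$ each be contained in a class of $y$, with at least one of them in $V$. If both are in $V$, let $Y(I,J)$ be the statistic of Lemma \ref{lem:multi} for the dyads of $I\times J$. Otherwise, divide these dyads into two groups according to their first layer, and let $Y(I,J)$ be the sum of the two statistics. An empty group contributes $0$. Since $2(2^{K-1}-1)\leq d$, in both cases
\begin{equation}\label{eq:cell}
\E[e^{Y(I,J)}\ind_{Y(I,J)\leq x}]\leq C(1+x)^{d/2}.
\end{equation}
The tail and moment bounds of Lemma \ref{lem:multi} follow as before. Disjoint rectangles give independent statistics.

For $z$ refining $Z$, let $\Sigma(z)$ be the sum of these statistics over the cells of $z\wedge y$ outside $A\times A$. Let $b(z)$ be the number of members of $A$ whose block meets $V$. Finally, put $h(z)=\cH(z_V\wedge z_V^\circ)-\cH(z_V)$. This is $|V|$ times the empirical conditional entropy of $(\omega^a)_{a\text{ shared}}$ given $z$.

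To bound $\cL(z)$, refine $z$ to $z\wedge y$ and discard the dyads of $A\times A$. In a cell between $A$ and $V$, the first layer contributes minus its empirical entropy times the size of the cell. Every shared laboratory has at least two members, and entropy is subadditive. These contributions therefore total at most $-2h(z)$, so that
\[
\cL(z)\leq\cL^\circ+\Sigma(z)-2h(z).
\]
We also have
\begin{gather*}
\Phi(z^\circ)\geq\cL^\circ-\cH(z_V^\circ)-|A|\log n-C,\qquad
\cH(z)\geq\cH(z_V)+(|A|-b(z))\log n-C,\\
\cH(z_V)=\cH(z^\circ_V)+\sum_{g\subset V}\cH(z_g)-h(z),
\end{gather*}
where $g$ ranges over the classes of $z^\circ$. Together these give
\begin{equation}\label{eq:basic}
\Phi(z)-\Phi(z^\circ)\leq\Sigma(z)-h(z)-\sum_{g\subset V}\cH(z_g)+b(z)\log n+C .
\end{equation}

\paragraph{The event $\cE$.}
We require four properties.
\begin{enumerate}
\item[(a)] Each of the $4^rQ^*$ possible classes of $z^\circ$ in $V$ has at least $\gamma n$ members, where $\gamma=\zeta^{2r+1}/2$.
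\item[(b)] Inequality \eqref{eq:merge} holds. Moreover, in $z^\circ$, the class of any member of $A$ is separated, with $\eta=\zeta$, from the class of any researcher of another laboratory.
\item[(c)] Every $Y(I,J)$ is at most $2n$. It is at most $\log^4n$ if $I$ and $J$ each differ from a class of $z^\circ$ by at most $2\log^2n$ researchers.
\item[(d)] Every $z$ refining $Z$ satisfies $\Sigma(z)\leq C|z|^2+4n\log n$.
\end{enumerate}
Each fails with probability $o(n^{-4})$. For (a) and (b), we use Hoeffding's inequality and Lemma \ref{lem:merge}. To separate a member of a shared laboratory $a$ from a member of $a'\neq a$, take a class $J\subset V$ that receives links from $a$ and, if $a'$ is shared, none from $a'$. The first layer then equals $1$ with probability $1$ for the former, and with probability at most $1-\zeta$ for the latter. For (c), we apply the tail bound to at most $4^n$ rectangles, and to at most $e^{C\log^3n}$ rectangles of the second kind. For (d), the bound $\E e^{Y/2}\leq C$ gives failure probability at most $n^{-2n}$ for each of the at most $n^n$ partitions.

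We now bound the contributions to $\E[\ind_\cE S]$. In Steps 1 to 3, the partition $z$ refines $Z$.

\paragraph{Step 1: many blocks, or large $h$.}
The partition $z\wedge y$ has at most $|z|+|A|$ blocks. Apply \eqref{eq:cell} with $x=2n$ to each cell, and \eqref{eq:shtarkov} to each class $g\subset V$. There are at most $n^{|A|}$ ways to label $A$. From \eqref{eq:basic} we obtain, for every $Q$,
\begin{equation}\label{eq:crude}
\E\Bigl[\ind_\cE\sum_{z\text{ refines }Z,\ |z|=Q}e^{\Phi(z)-\Phi(z^\circ)+h(z)}\Bigr]\leq(Cn)^{dQ^2/2+CQ}.
\end{equation}
On the other hand,
\begin{equation}\label{eq:pen}
\pen_N(Q)=\bigl(dQ^2+\tfrac{Q-1}2\bigr)\log n+O(Q^2).
\end{equation}
There is therefore a constant $Q_1\geq Q^\circ$ such that, for any $\kappa\leq1/4$, the partitions with $|z|>Q_1$ contribute at most $1/n$. Fix $\kappa=1/(4Q_1^2)$, so that $N^{\kappa|z|^2}\leq N^{1/4}$ when $|z|\leq Q_1$. By \eqref{eq:crude}, the partitions with $|z|\leq Q_1$ and $h(z)>\log^2n$ contribute at most $n^Ce^{-\log^2n}$.

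\paragraph{Step 2: a shared laboratory is not isolated.}
Suppose that $|z|\leq Q_1$ and $h(z)\leq\log^2n$, and that $z$ does not refine $y$. Some block then contains a member of $A$ and a researcher of another laboratory. By (b) and Lemma \ref{lem:merge}, the partition $\bar z=z\wedge z^\circ$ satisfies $\cL(\bar z)-\cL(z)\geq cn$. Also, $\cH(\bar z)-\cH(z)\leq h(z)+C\log n$. The partition $\bar z$ has a bounded number of blocks, so it arises from a bounded number of $z$. By \eqref{eq:crude} applied to $\bar z$, the contribution is at most $e^{-cn}$.

\paragraph{Step 3: partitions close to a refinement of $z^\circ$.}
Suppose that $|z|=Q\leq Q_1$ and $h(z)\leq\log^2n$, and that $z$ refines $y$. Then $b(z)=0$. By \eqref{eq:mis}, at most $2\log^2n$ researchers are misplaced with respect to $z^\circ$. Let $k_g$ be the number of blocks in which the class $g$ is dominant. Every $k_g$ is positive, by (a) for the classes in $V$ and because $z$ refines $y$ for those in $A$. There are boundedly many profiles $(k_g)$. Fix one, and reserve $k_g$ labels for each class $g$.

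If $k_g=k_{g'}=1$, the corresponding cell contributes a factor at most $(\log n)^C$ to $\E[\ind_\cE e^{\Sigma(z)}]$, by (c) and \eqref{eq:cell}. Each other cell contributes at most $Cn^{d/2}$. The number of these other cells is at most
\[
\nu=\sum_{(g,g'):\,k_gk_{g'}\geq2}k_gk_{g'} .
\]

Next consider a class $g\subset V$ with $j$ misplaced members. The entropy $\cH(z_g)$ is the sum of three entropies: that of the indicator of being misplaced, that of the labels of the misplaced members, and that of the labels of the others. The first is at least $\log\binom{|g|}{j}$, which compensates for the choice of the misplaced set. Apply \eqref{eq:shtarkov} to the other two, and sum over $j\leq2\log^2n$. The sum of $e^{-\cH(z_g)}$ over the admissible labellings of $g$ is then at most $(\log n)^Cn^{(k_g-1)/2}$.

The product of these sums is at most $(\log n)^Cn^{(Q-Q^\circ)/2}$. By \eqref{eq:basic} and \eqref{eq:pen}, the profile contributes at most
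\[
N^{1/4}(\log n)^C\,n^{d\{\nu/2-Q^2+(Q^\circ)^2\}}\,e^{-h_0},
\]
where $h_0\geq0$ is the least value of $h$ among the partitions $z\neq z^\circ$ with this profile.

If some $k_g\geq2$, then $Q^2-(Q^\circ)^2=\sum_{g,g'}(k_gk_{g'}-1)\geq\nu/2+1$. Indeed, each nonzero term is at least $k_gk_{g'}/2$, and the diagonal term exceeds this bound by at least $1$. If all $k_g=1$ and $z\neq z^\circ$, some block of size at least $\gamma n/2$ contains between $1$ and $2\log^2n$ misplaced researchers. Then $e^{-h_0}\leq C\log^2n/n$. In both cases the contribution is at most $(\log n)^Cn^{-3/4}$.

\paragraph{Step 4: partitions that do not refine $Z$.}
If $|z|\leq n^{2/3}$ and $\mis(z;Z)=k\geq1$, then $W(z)\leq e^{-cnk}W(z\wedge Z)$ by \eqref{eq:merge}. Given $z\wedge Z$ and $k$, there are at most $n^{2k}$ choices of $z$. These partitions therefore total at most $e^{-cn}(N^{1/4}+S')$, where $S'$ is the sum bounded in Steps 1 to 3.

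If $|z|>n^{2/3}$, then (d) and \eqref{eq:basic} give
\[
\Phi(z)\leq\Phi(z\wedge Z)+n\log Q^*\leq\Phi(z^\circ)+C|z|^2+Cn\log n .
\]
Hence $W(z)\leq e^{-n^{4/3}}$, and there are at most $n^n$ such terms. Adding the four steps proves the proposition.\qed

\subsection{Proof of Theorem \ref{th:few}}

Take $N=n$. By Proposition \ref{prop:sum}, $S\to0$ in probability, which proves the first assertion.

For the second, consider $Q^\circ$ labels. Let the product law $\mathcal R$ and the parameter $\theta$ maximize the variational bound
\[
\mathcal I=\sum_z\mathcal R(z)\{\ell(z;\theta)-\log\mathcal R(z)\}.
\]
Point masses are product laws, so $\mathcal I\geq\Phi(z^\circ)$. Let $O$ be the set of the $Q^\circ!$ labellings that induce $z^\circ$, and let $\beta=\mathcal R(O^c)$. The sum of $e^{\ell(z;\theta)}$ is at most $Q^\circ!\,e^{\Phi(z^\circ)}$ over $O$, and at most $S$ times this bound over $O^c$. The log-sum inequality on each set gives
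\[
\Phi(z^\circ)\leq\mathcal I\leq\Phi(z^\circ)+\log(2\,Q^\circ!)+\beta\log S .
\]
Hence $\beta\to0$ in probability. W.h.p.\ some element of $O$ has mass at least $(1-\beta)/Q^\circ!>\beta$, so the mode $\widetilde z_{Q^\circ}$ of $\mathcal R$ belongs to $O$. The plug-in criterion at $Q^\circ$ then equals $\ICL(z^\circ)$. At any other $Q$ it is strictly smaller: either $\widetilde z_Q$ induces another partition, or it induces $z^\circ$ and $Q>Q^\circ$.\qed

\section{Consistency of the weighted criterion}\label{app:weights}

\begin{theorem}\label{th:weights}
There are constants $0<c_1<c_2$, depending only on $K$ and $\theta^*$, such that the following holds for all affiliations and weights with $N\to\infty$ and $U=o(N)$.
\begin{enumerate}
\item[(i)] If $U\leq1+c_1\log N/N$, then $\P(\hQ=Q^*)\to1$. Moreover, $\mis(\hz;Z)=o_\P(N)$, and the parameter fitted at $\hz$ converges to $\theta^*$ in probability, up to label switching.
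\item[(ii)] If $U\geq1+c_2\log N/N$, then $\P(\hQ\geq4Q^*)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
First suppose that $U\leq1$. Draw a set $T$ independently of the data as follows. Each laboratory $a$ independently sends its member $i$ with probability $u_i$, and sends nobody with probability $1-U_a$. Let $\ell_T$ and $\Phi_T$ be the unweighted quantities of the sub-network on $T$, and let $\E_T$ average over $T$ only. A dyad of $D$ is retained with probability $u_iu_j$, so
\begin{equation}\label{eq:average}
\ell_u(z;\theta)=\E_T\,\ell_T(z_T;\theta),\qquad\text{and hence}\qquad\Phi_u(z)\leq\E_T\,\Phi_T(z_T).
\end{equation}

Given $T$, the sub-network follows our model with no shared laboratory. Its size $t=|T|$ is a sum of independent Bernoulli variables, and $\E t=N$. Let $\mathcal F$ be the event that $N/2\leq t\leq2N$ and that the event of Proposition \ref{prop:sum} holds for the sub-network. Let $S_T$ be the corresponding sum. Then $\P(\mathcal F^c)=O(N^{-4})$ and $\E t^4=O(N^4)$. Put
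\[
\Delta_N(Q)=\pen_N(Q)-\pen_N(Q^*)-\kappa Q^2\log N .
\]
After decreasing $\kappa$ if necessary, $\Delta_N$ is nondecreasing and is nonnegative for $Q>Q^*$.

Let $|z|=Q>Q^*$. On $\mathcal F$, either $z_T=Z_T$ as partitions, or
$\Phi_T(z_T)-\Phi_T(Z_T)\leq\Delta_N(|z_T|)+\log S_T$.
On $\mathcal F^c$, we use $\Phi_T(z_T)\leq0\leq\ell_T(Z_T;\theta^*)+t^2\log(1/\zeta)$. In all cases,
\[
\Phi_T(z_T)\leq\ell_T(Z_T;\theta^*)+\Delta_N(Q)+R_T,
\]
where
\[
R_T=\ind_{\mathcal F}\bigl\{\Phi_T(Z_T)-\ell_T(Z_T;\theta^*)+S_T\bigr\}+\ind_{\mathcal F^c}\,t^2\log(1/\zeta)\geq0
\]
does not depend on $z$. The difference $\Phi_T(Z_T)-\ell_T(Z_T;\theta^*)$ is a sum of $(Q^*)^2+1$ multinomial statistics. Each has bounded mean, since $\KL\leq\chi^2$. Proposition \ref{prop:sum} and the Cauchy--Schwarz inequality then give $\E R_T=O(1)$. By \eqref{eq:average} and Markov's inequality,
\begin{equation}\label{eq:nooverfit}
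\Phi_u(z)-\Phi_u(Z)\leq\Delta_N(|z|)+O_\P(1),\qquad\text{uniformly over }|z|>Q^* .
\end{equation}

Now allow $U\leq1+c_1\log N/N$ with $c_1=\kappa/4$, and put $\lambda=\max(U,1)$. By homogeneity, $\Phi_u=\lambda^2\Phi_{u/\lambda}+(\lambda-1)\cH_u$. Also, $0\leq\cH_u(z)\leq N\log|z|$. Apply \eqref{eq:nooverfit} to $u/\lambda$ and use $\lambda\to1$. Uniformly over $|z|=Q>Q^*$,
\[
\ICL_u(z)-\ICL_u(Z)\leq-\tfrac\kappa2Q^2\log N+c_1\log N\log Q+O_\P(1).
\]
Therefore $\hQ\leq Q^*$ w.h.p. Since $\ICL_u(\hz)\geq\ICL_u(Z)$, Lemma \ref{lem:first} gives $\mis(\hz;Z)=o_\P(N)$. Each true class must then be dominant in some block, so $\hQ=Q^*$ w.h.p. After relabelling, the matrix $B$ of $\hz$ tends to $\operatorname{diag}(\alpha^*)$, and \eqref{eq:lln} gives the convergence of the fitted parameter.
\end{proof}

\begin{proof}[Proof of (ii)]
Take a laboratory $a$ with $U_a=U$. Given $Z$, the pairs $\omega^a_i$ are independent across laboratories, and each value has probability at least $\zeta^2$. Since $\sum_bU_b^2\leq UN=o(N^2)$, Chebyshev's inequality shows that w.h.p.\ each of the $4Q^*$ sets
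\[
\{i\notin a:\ Z_i=g,\ \omega_i^a=\omega\}
\]
has weight at least $\zeta^3N/2$.

Suppose that $\hQ<4Q^*$. Each block of $\hz$ has one dominant class and at most one dominant value of $\omega^a$, so some pair $(g,\omega)$ is associated with no block. Every member of the corresponding set is counted in $\mis(\hz;Z)$ or in $\mis_a(\hz)$. Outside an event of vanishing probability, Lemma \ref{lem:first} gives $\mis(\hz;Z)\leq\zeta^3N/4$. Hence $\mis_a(\hz)\geq\zeta^3N/4$.

Lemma \ref{lem:split} now yields $(U-1)N\leq CU\log N$. For large $N$ this implies $U\leq1+2C\log N/N$, which is a contradiction if $c_2>2C$.
\end{proof}

\section{The number of blocks when many laboratories are shared}\label{app:many}

\begin{theorem}\label{th:many}
Take unit weights. Assume that $r\geq1$ and that $s_a\leq s$ for all $a$, with $s$ fixed. Then w.h.p.\ $\hz$ refines $Z$ and
\[
\min\bigl\{e^{\zeta r/2},\,c\sqrt{n/\log n}\bigr\}\leq\hQ\leq C\sqrt{n/\log n}.
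\]
In particular, $\hQ$ is of exact order $\sqrt{n/\log n}$ when $r\geq\zeta^{-1}\log n$.
\end{theorem}

We work conditionally on $Z$. Number the laboratories by decreasing size and put $r_0=\lceil\zeta^{-1}\log n\rceil$.

\subsection{Lower bound}

Let $k=\min(r,r_0)$, so that the first $k$ laboratories are shared. Choose one researcher in each of the $m'=m-k\geq n/(2s)$ other laboratories. Let $\Omega$ be the $k\times m'$ array of their values $\omega_i^a$, $a\leq k$. Each possible array has probability at most $(1-\zeta)^{2km'}\leq e^{-2\zeta km'}$.

Fix $\epsilon>0$ and put $Q_0=\lfloor\min\{e^{\zeta k/2},\delta\sqrt{n/\log n}\}\rfloor$. Suppose that $\hQ\leq Q_0$. For $\delta$ small enough, Lemma \ref{lem:split} gives $\mis_a(\hz)\leq\epsilon m'$ for every $a\leq k$. Replace each entry of $\Omega$ by the dominant value in the block of the researcher. This changes at most $\epsilon km'$ entries and leaves at most $Q_0$ distinct columns. The number of arrays with this property is at most
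\[
Q_0^{m'}\,4^{kQ_0}\sum_{j\leq\epsilon km'}\binom{km'}{j}3^j\leq e^{\zeta km'}
\]
for small $\epsilon$ and large $n$, since $Q_0=o(m')$. Hence $\P(\hQ\leq Q_0)\leq e^{-\zeta km'}\to0$. As $e^{\zeta r_0/2}\geq\sqrt n$, this is the stated lower bound.

\subsection{Upper bound}

We determine the best completed likelihood at the relevant scale to within $O(n)$. In this subsection, $V$ is the set of researchers outside the first $r_0$ laboratories. For $1\leq v\leq s$, let $k_v$ be the number of these $r_0$ laboratories with at least $v$ members. With $\sigma=s_{r_0}$, we have $k_v=r_0$ for $v\leq\sigma$.

For $i\in V$ and $k\leq r_0$, let $\omega_i^{1:k}=(\omega_i^1,\dots,\omega_i^k)$. Its law $P^k_{Z_i}$ depends on $i$ only through $Z_i$, and is the same for colleagues. Put $\iota_i(k)=-\log P^k_{Z_i}(\omega_i^{1:k})$, with $\iota_i(0)=0$. The increments of $\iota_i$ lie in $[2\zeta,2\log(1/\zeta)]$, so $\iota_i(r_0)\geq\log n$. Define
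\[
F(x)=\sum_{i\in V}\sum_{v=2}^s\min\{x,\iota_i(k_v)\},\qquad
\cL^*=\sum_{(i,j)\in D}\log\pi^*_{Z_iZ_j}(X_{ij}).
\]
The function $F$ is nondecreasing and $sn$-Lipschitz.

\begin{lemma}\label{lem:tunstall}
Let $x=\frac12\log(n/\log n)$. Some partition satisfies $\ICL(z)\geq\cL^*+F(x)-Cn$.
\end{lemma}

\begin{proof}
We use the parsing rule of \citet{Tunstall1967}. For $i\in V$, let $t_i$ be the first $k$ with $\iota_i(k)\geq x$, and set $z_i=(Z_i,\omega_i^{1:t_i})$. Make each researcher outside $V$ a block of its own.

For a given class $g$, the stopped words form a prefix-free set. Their probabilities $P_g(\omega)$ sum to at most one, and each is at least $\zeta^2e^{-x}$. Thus $|z|\leq Ce^x$ and $\pen_n(|z|)\leq Cn$. Give mass $P_g(\omega)/(2Q^*)$ to the block $(g,\omega)$ and mass $1/(2n)$ to each researcher outside $V$. Gibbs' inequality yields
\[
\cH(z)\leq\sum_{i\in V}\iota_i(t_i)+Cn .
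\]

Use $\pi^*$ on every cell, except between a block $(g,\omega)$ and a member of a laboratory recorded in $\omega$. On such a cell, condition $\pi^*$ on the known first layer. The gain due to $i\in V$ is
\[
\sum_{a\leq t_i}s_a\{\iota_i(a)-\iota_i(a-1)\}=\sum_{v=1}^s\iota_i(\min\{t_i,k_v\})
\geq\iota_i(t_i)+\sum_{v=2}^s\min\{x,\iota_i(k_v)\}.
\]
Dyads between colleagues, if included, cost at most $Cn$. Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:converse}
W.h.p., every $z$ refining $Z$ satisfies, with $Q=|z|$,
\[
\Phi(z)\leq\cL^*+F(\log Q)+C(n+Q^2\log\log n).
\]
\end{lemma}

\begin{proof}
Discard any dyads between colleagues, which can only increase $\Phi$. Rank the members of each laboratory, and call \emph{extra} those of rank greater than $\sigma$. No member of $V$ is extra. Let $D_0\subset D$ be the set of dyads with no extra end.

Let $\pi$ be optimal for $z$. Write $\log\{\pi_{z_iz_j}(X_{ij})/\pi^*_{Z_iZ_j}(X_{ij})\}=\phi_{ij}+\psi_{ij}$. Here $\phi_{ij}$ is the log-ratio for the first layer, and $\psi_{ij}$ is the log-ratio for the other layers given the first. Then $\cL(z)-\cL^*=G_0+G_1$, where
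\[
G_0=\sum_{D_0}\phi_{ij}+\sum_D\psi_{ij},\qquad G_1=\sum_{D\setminus D_0}\phi_{ij}.
\]

\emph{Bound on $G_0$.} In each laboratory, independently draw a uniform rank in $\{1,\dots,\sigma\}$, and put the member of that rank, if there is one, in a set $T$. Add each extra researcher independently with probability $1/\sigma$. Each researcher is retained with probability $1/\sigma$, and each dyad of $D$ with probability $\sigma^{-2}$. Let $\Gamma_T(z_T)$ be the sum defining $G_0$, restricted to $T\times T$ and maximized over $\pi$. Then
\[
G_0\leq\sigma^2\,\E_T\Gamma_T(z_T),\qquad \E_T\cH(z_T)\leq\cH(z)/\sigma,
\]
the second bound being Gibbs' inequality.

Fix $T$ and a partition $y$ of $T$ refining $Z_T$. Each cell contributes at most three statistics of Lemma \ref{lem:multi} to $\Gamma_T(y)$. One is for the first layer. The other two are for the remaining layers, one for each value of the first. Those of the latter kind are independent given $L$. Those of the former kind are independent because the non-extra members of $T$ belong to distinct laboratories. Conditioning first on $L$, and taking $\epsilon=1/\log n$, we get
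\[
\E e^{(1-\epsilon)\Gamma_T(y)}\leq(\log n)^{C|y|^2}.
\]
By \eqref{eq:shtarkov}, for a large constant $C'$ the sum over all such $y$,
\[
\Xi_T=\sum_y\exp\bigl\{(1-\epsilon)\Gamma_T(y)-\cH(y)-C'(|y|^2\log\log n+|y|\log n)\bigr\},
\]
has mean at most one. So $\E_T\Xi_T\leq n$ w.h.p. On this event, Jensen's inequality gives, for all $z$ at once,
\[
(1-\epsilon)\E_T\Gamma_T(z_T)\leq\cH(z)/\sigma+C(Q^2\log\log n+Q\log n).
\]
Since $\epsilon\cH(z)\leq n$ and $Q\log n\leq Q^2+\log^2n$, we conclude that
\begin{equation}\label{eq:G0}
G_0\leq\sigma\cH(z)+C(n+Q^2\log\log n).
\end{equation}

\emph{Bound on $G_1$.} The dyads with both ends outside $V$ contribute at most $C\log^2n$. Fix a rank $v>\sigma$ and put $k=k_v$. The dyads between $i\in V$ and the researchers of rank $v$ contribute
\begin{equation}\label{eq:rank}
\log\frac{\mu_{z_i}(\omega_i^{1:k})}{P^k_{Z_i}(\omega_i^{1:k})},
\end{equation}
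where each $\mu_q$ is a product of $2k$ Bernoulli laws. Their parameters are fractions with denominator at most $n^2$. Hence $(\mu_1,\dots,\mu_Q)$ belongs to a deterministic set of at most $e^{CQ\log^2n}$ families.

For a fixed family and a laboratory $b>r_0$, put
\[
\Lambda_b=\frac1Q\sum_q\frac{\mu_q(\omega_i^{1:k})}{P^k_{Z_i}(\omega_i^{1:k})},\qquad i\in b .
\]
These variables are independent with mean one, so $\E\prod_b(1+\Lambda_b)\leq2^n$. By Markov's inequality and a union bound, w.h.p.
\[
\sum_b\log(1+\Lambda_b)\leq n+CQ\log^2n
\]
for all $Q\leq n$, all $v$ and all families. The term \eqref{eq:rank} is at most $\iota_i(k)$, and also at most $\log Q+\log\Lambda_{a(i)}$. It is therefore at most $\min\{\log Q,\iota_i(k)\}+\log(1+\Lambda_{a(i)})$. Summing over $i$ and $v$, and using $Q\log^2n\leq Q^2+\log^4n$, we get
\begin{equation}\label{eq:G1}
G_1\leq\sum_{i\in V}\sum_{v=\sigma+1}^s\min\{\log Q,\iota_i(k_v)\}+C(n+Q^2).
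\end{equation}

Finally, $(\sigma-1)\cH(z)\leq(\sigma-1)|V|\log Q+C\log^2n$. The main term on the right is exactly the contribution of $2\leq v\leq\sigma$ to $F(\log Q)$. Adding \eqref{eq:G0} and \eqref{eq:G1} and subtracting $\cH(z)$ proves the lemma.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:many}]
Write $\hQ=\lambda\sqrt{n/\log n}$. We have $\Phi(\hz)\leq\Phi(\hz\wedge Z)+n\log Q^*$ and $|\hz\wedge Z|\leq Q^*\hQ$. By optimality of $\hz$ and Lemmas \ref{lem:tunstall} and \ref{lem:converse}, w.h.p.
\[
\pen_n(\hQ)\leq F\bigl(\log(Q^*\hQ)\bigr)-F(x)+C(n+\hQ^2\log\log n).
\]
The left side is at least $\frac12\hQ^2\log n=\lambda^2n/2$. Since $F$ is nondecreasing and $sn$-Lipschitz, for large $n$ we obtain
\[
\lambda^2/4\leq s\max\{0,\log(Q^*\lambda)\}+C .
\]
Thus $\lambda$ is bounded by a constant. In particular $\hQ\leq n^{2/3}$, and \eqref{eq:merge} shows that $\hz$ refines $Z$.
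\end{proof}

\end{document}
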